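\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\eig}{eig}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\corr}{corr}

\title{\bf Minimax Rates and the Exact Minimax Risk for Loadings in the Rank-Decomposition-Based Matrix Factor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Liu, Guo, Yuen and Welsh introduced the matrix factor model RaDFaM and estimated its row loadings from $T$ matrices of size $p_1\times p_2$ with squared error $O_p(T^{-1}+p_1^{-2})$. We determine the best possible error. Under their weak dependence conditions, with mutually independent components, the minimax rate is $(Tp_2)^{-1}+p_1^{-2}$. Under the rank-$l$ decomposition that defines the model, it is $(Tl)^{-1}+p_1^{-2}$ for every $l$. For the Gaussian rank-$l$ model we obtain the minimax risk with its exact constant, whatever the relative growth of $T$, $l$, $p_1$ and $p_2$. The constant is expressed through the root of a cubic equation, which also yields a new spectral estimator. Alternating complement projection, the existing refinement of PCA for such models, attains the optimal variance only when $l/p_2\to0$. Otherwise we improve on it strictly, by a factor that can be arbitrarily large.
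\end{abstract}

\section{Introduction}

Images and panels of economic indicators are often recorded as sequences of large matrices. A matrix factor model summarizes such a sequence by a row loading space and a column loading space, on which reconstruction, clustering and prediction then rest. In this paper, we ask how accurately these spaces can be estimated under the rank-decomposition-based matrix factor model (RaDFaM) of \citet{Z}.

\subsection{The Two Forms of RaDFaM}

Let $R\in\mR^{p_1\times k_1}$ and $C\in\mR^{p_2\times k_2}$ be loading matrices, normalized by $R^\top R=p_1I$ and $C^\top C=p_2I$. The \emph{rank-$l$ form} of RaDFaM is
\begin{equation}\label{rank}
X_t=l^{-1/2}U_tV_t^\top,\qquad U_t=RA_t^\top+\xi_t\in\mR^{p_1\times l},\qquad V_t=CB_t^\top+\eta_t\in\mR^{p_2\times l},
\end{equation}
where $t=1,\dots,T$ and $1\le l\le\min(p_1,p_2)$. Each column of $U_t$ and $V_t$ follows a vector factor model, and $l^{-1/2}$ only fixes the scale. Multiplying out gives the \emph{additive form}
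\begin{equation}\label{add}
X_t=RZ_tC^\top+RE_t^\top+F_tC^\top+e_t,
\end{equation}
with $(Z_t,E_t,F_t,e_t)=l^{-1/2}(A_t^\top B_t,\ \eta_tA_t,\ \xi_tB_t,\ \xi_t\eta_t^\top)$. The additive form is also a model in its own right, and \citet{Z} state their assumptions for it.

\subsection{Loading Spaces and Estimation Risk}

Write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For a matrix $w$ with orthonormal columns, let $P_w=ww^\top$ and $Q_w=I-P_w$. Put $u=R/\sqrt{p_1}$ and $v=C/\sqrt{p_2}$. An estimator has the form $\widehat R=\sqrt{p_1}\,\hat u$ with $\hat u^\top\hat u=I_{k_1}$, and its loss is
\[
L(\widehat R,R)=\min_{H_1}\frac1{p_1}\|\widehat R-RH_1\|_F^2=\|Q_u\hat u\|_F^2=\tfrac12\|P_{\hat u}-P_u\|_F^2 .
\]
Requiring $H_1$ to be orthogonal increases the minimum by at most $L^2$. We state results for $R$; those for $C$ follow by transposition.

The main theorem of \citet[Theorem 1]{Z} gives $L=O_p(T^{-1}+p_1^{-2})$ for their estimator, sPCA. We replace $T^{-1}$ by $(Tp_2)^{-1}$ for the additive form and by $(Tl)^{-1}$ for the rank-$l$ form, and prove matching lower bounds. Our main result is that the minimax risk in the Gaussian rank-$l$ form is asymptotically
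\begin{equation}\label{headline}
\frac{\tr\Psi_A^{-1}}{T\,l\,\iota}+\frac{\rho^2\tr\Psi_A^{-2}}{p_1^2}.
\end{equation}
Here $\Psi_A$ is the covariance matrix of a row of $A_t$, and $\rho$ bounds the distance of the row noise covariance from the identity. The number $\iota\in(1/2,1]$ is an explicit function of the limits of $p_1/l$ and $p_2/l$.

\subsection{Separable Covariance and Information}

Let $\Psi_B$, $\Psi_\xi$ and $\Psi_\eta$ be the covariance matrices of a row of $B_t$, a column of $\xi_t$ and a column of $\eta_t$. Put $\Sigma_R=R\Psi_AR^\top+\Psi_\xi$ and $\Sigma_C=C\Psi_BC^\top+\Psi_\eta$. In the Gaussian case $U_t=\Sigma_R^{1/2}G_t$ and $V_t=\Sigma_C^{1/2}H_t$, where $G_t$ and $H_t$ have independent standard normal entries. Hence
\begin{equation}\label{white}
X_t=\sqrt l\,\Sigma_R^{1/2}Y_t\Sigma_C^{1/2},\qquad Y_t=G_tH_t^\top/l .
\end{equation}
If the $U_t$ were observed, we would have $Tl$ draws from a vector factor model. The number $\iota$ is the fraction of their information that survives multiplication by the unobserved $V_t$. Since $Y_t$ is not Gaussian, sample second moments need not extract all of it.

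\subsection{Related Work and Organization}

PCA-type estimators for the bilinear model $X_t=RZ_tC^\top+e_t$ were developed by \citet{WLC}, \citet{CF} and \citet{Yu}. The work closest to ours concerns additive latent structures. \citet{Yuan} use quasi-likelihood. \citet{Tang} project alternately onto the orthogonal complements of the two estimated spaces, starting from an average of projection matrices. \citet{CHLX} develop rates and inference for complement projection with time series data. Both devices of Subsection \ref{sec:proj} come from this literature, as does the insight that removing the other mode gains a dimension factor. Our Theorem \ref{t:rate} adds an analysis under fourth-moment conditions with dependent noise, coverage of the rank-$l$ form, and lower bounds for both terms. We know of no earlier exact minimax risk for RaDFaM, and of no estimator proved to beat complement projection in it.

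The cubic equation for the spectrum of $Y_t$ is known \citep{Mu,FN}. The Stieltjes inversion in Proposition \ref{p:score} follows the method of \citet{LP} and \citet{Bun}, and \citet{PM} derive related rotation-invariant estimators for matrix factorization. A lower bound requires more, namely that the spectral formula is the full conditional expectation. We prove this by a monotonicity identity. We also use one-step estimation with sample splitting \citep{Sch} and the van Trees argument \citep{GL}.

Section 2 constructs the estimators. Section 3 states the assumptions and theorems, and Section 4 discusses their scope. All proofs are in the appendices.

\section{Estimation of the Loading Matrices}

The factor numbers $k_1,k_2$ are fixed and known. Write $\av{\cdot}$ for the average over $t$, and $\eig(M,k)$ for the matrix of the top $k$ orthonormal eigenvectors of $M$.

\subsection{Projection Estimators}\label{sec:proj}

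Define
\[
M_1(Q)=\frac{\av{X_tQX_t^\top}}{p_1p_2},\qquad M_2(Q)=\frac{\av{X_t^\top QX_t}}{p_1p_2}.
\]
The sPCA estimator is $\sqrt{p_1}\eig(M_1(I),k_1)$. Its error $T^{-1}$ is caused by $F_tC^\top$, which multiplication by $Q_v$ removes.

\begin{algo}[Complement projection]\label{a:c}
Set $u_0=\eig(M_1(I),k_1)$ and $v_0=\eig(M_2(I),k_2)$. Iterate
\[
u_{j+1}=\eig(M_1(Q_{v_j}),k_1),\qquad v_{j+1}=\eig(M_2(Q_{u_j}),k_2).
\]
With $J=\lceil\log(p_1p_2)\rceil$, return $\widehat R_{\rm c}=\sqrt{p_1}\,u_{4J}$ and $\widehat C_{\rm c}=\sqrt{p_2}\,v_{4J}$.
\end{algo}

Under \eqref{rank}, the orthogonal projection $\Pi_t$ onto the column space of $X_t$ does not depend on $V_t$, provided $V_t$ has full column rank. This suggests a second estimator,
\[
\widehat R_{\rm a}=\sqrt{p_1}\eig(\av{\Pi_t},k_1).
\]

\subsection{The Spectral Score}

Suppose that $p_j/l\to y_j\in[1,\infty)$ for $j=1,2$. For $\lambda>0$, let $s(\lambda)$ be the unique solution $s>\max(y_1,y_2)$ of
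\begin{equation}\label{cubic}
(s-1)(s-y_1)(s-y_2)=\lambda s .
\end{equation}
Put $h(\lambda)=s(\lambda)-y_2$ for $\lambda>0$, and $h(0)=0$. Define
\begin{equation}\label{mu}
\mu(d\lambda)=\frac1{2\pi\lambda}\Big[\frac{4y_1y_2}{s(\lambda)}-\{s(\lambda)-1-y_1-y_2\}^2\Big]_+^{1/2}d\lambda,\qquad
\nu=\frac{\mu}{y_1}+\Big(1-\frac1{y_1}\Big)\delta_0 .
\end{equation}
Drop the index $t$ in \eqref{white} and let $S=YY^\top$. The score for $\Sigma_R$ is an affine function of $\E(GG^\top\mid Y)$, which the next result computes.

\begin{proposition}\label{p:score}
As $l\to\infty$, the spectral distribution of $S$ converges in probability to the compactly supported law $\nu$, and
\[
p_1^{-1}\,\E\big\|\E(GG^\top/l\mid Y)-h(S)\big\|_F^2\to0 .
\]
\end{proposition}

We define the information fraction by
\begin{equation}\label{iota}
\iota=\var_\nu(h)/y_1\quad\text{if }y_1,y_2<\infty,\qquad \iota=1\quad\text{if }\max(y_1,y_2)=\infty .
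\end{equation}

\begin{proposition}\label{p:iota}
For finite $y_1,y_2$, we have $1-1/y_1\le\iota\le1$ and $\iota>y_2/(1+y_2)$. If $y_1=y_2=1$, then $\iota=9\sqrt3/(4\pi)-2/3\approx0.574$.
\end{proposition}

\subsection{Score-Corrected Estimators}

For a $p_1\times p_1$ matrix $M$, let $M^\circ=M-p_1^{-1}(\tr M)I$. Let $y_1,y_2$ be finite, and let $\phi$ be a polynomial with $c_\phi:=\cov_\nu(\phi,h)/y_1\neq0$. The intended choice is the $L^2(\nu)$ projection of $h$ onto the polynomials of a given degree.

\begin{algo}[Score correction]\label{a:s}
Split the observations into two halves.
\begin{enumerate}
\item On the first half, compute the final iterates $\hat u,\hat v$ of Algorithm \ref{a:c} and $\hat\tau=\av{\|X_t\|_F^2}$. Let $\widehat\Sigma_R$ and $\widehat\Sigma_C$ be $M_1(Q_{\hat v})$ and $M_2(Q_{\hat u})$ divided by their traces. If either is singular, return $\widehat R_{\rm c}$.
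\item On the second half, compute $\widehat Y_t=(l\hat\tau)^{-1/2}\widehat\Sigma_R^{-1/2}X_t\widehat\Sigma_C^{-1/2}$ and
\[
\widetilde\Sigma=\widehat\Sigma_R^{1/2}\big\{I+c_\phi^{-1}\av{\phi(\widehat Y_t\widehat Y_t^\top)^\circ}\big\}\widehat\Sigma_R^{1/2}.
\]
\item Exchange the halves. Average the two matrices $\widetilde\Sigma$, with weights proportional to the numbers of observations used in step 2. Return $\widehat R_\phi$, equal to $\sqrt{p_1}$ times the top $k_1$ eigenvectors of this average.
\end{enumerate}
\end{algo}

None of the three estimators requires knowledge of a covariance matrix. In the Gaussian model $l$ is observed, being the rank of $X_t$.

\section{Asymptotic Properties}

Throughout, $T,p_1,p_2\to\infty$ at arbitrary relative speeds. The rank $l$ may be fixed or grow, and $m$ is a fixed, sufficiently large constant.

\subsection{Assumptions}

\begin{assumption}[Additive form]\label{as:add}
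Model \eqref{add} holds, and the processes $\{Z_t\}$, $\{E_t\}$, $\{F_t\}$, $\{e_t\}$ are mutually independent. The entries of $Z_t$ have second moments at most $m$. The eigenvalues of $\E\av{E_t^\top E_t}/p_2$ and $\E\av{F_t^\top F_t}/p_1$ are at least $1/m$. For each $W\in\{E,F,e\}$, each $t$ and all matrix positions $\alpha,\beta$,
\begin{equation}\label{weak}
\sum_{t',\gamma}|\E (W_{t,\alpha}W_{t',\gamma})|\le m,\qquad
\sum_{t',\gamma,\gamma'}|\cov(W_{t,\alpha}W_{t,\beta},\,W_{t',\gamma}W_{t',\gamma'})|\le m .
\end{equation}
\end{assumption}

Apart from independence, this follows from Assumptions 2 and 4 of \citet{Z}. Those assumptions restrict each process separately, and that paper takes the four processes to be uncorrelated. We do not need its mixing, eighth-moment or distinct-eigenvalue conditions.

\begin{assumption}[Rank-$l$ form]\label{as:rank}
Model \eqref{rank} holds. For each $t$, the rows of $A_t,B_t$ and the columns of $\xi_t,\eta_t$ are $4l$ independent centered vectors, with covariance matrices $\Psi_A,\Psi_B,\Psi_\xi,\Psi_\eta$ and entrywise fourth moments at most $m$. The matrices $\Psi_A,\Psi_B$ are fixed and positive definite. Further, $\|\Psi_\xi\|,\|\Psi_\eta\|\le m$, $\tr\Psi_\xi=p_1$ and $\tr\Psi_\eta=p_2$. The quadruples $(A_t,B_t,\xi_t,\eta_t)$ are identically distributed, and their maximal correlations $\varrho_{tt'}$ satisfy $\sum_{t'}\varrho_{tt'}\le m$.
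\end{assumption}

This form needs its own treatment. Its noise and factors are dependent, and \eqref{weak} usually fails. Indeed, for standard normal $\xi_t,\eta_t$, the squares of two entries of $e_t$ in the same row or column have covariance $2/l$. Thus \eqref{weak}, and with it the theorem of \citet{Z}, can apply only when $l\asymp p_1\asymp p_2$.

\begin{assumption}[Gaussian rank-$l$ form]\label{as:g}
Assumption \ref{as:rank} holds with Gaussian vectors that are independent over $t$, and $p_j/l\to y_j\in[1,\infty]$ for $j=1,2$. For fixed $0\le\rho<1$ and $\omega\ge1$, the parameter $(R,C,\Psi_\xi,\Psi_\eta)$ ranges over the set $\Theta$ defined by the normalizations above and by
\[
\|\Psi_\xi-I\|\le\rho,\qquad \omega^{-1}I\preceq\Psi_\eta\preceq\omega I .
\]
\end{assumption}

The noise may be heteroskedastic and correlated, with no sparsity. The limits $y_1,y_2$ always exist along subsequences, so no growth regime is excluded.

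\subsection{Minimax Rates and Exact Risks}

We begin with rates. Put $(n_1,n_2)=(p_2,p_1)$ under Assumption \ref{as:add}, and $n_1=n_2=l$ under Assumption \ref{as:rank}.

\begin{theorem}\label{t:rate}
Consider either the class of models satisfying Assumption \ref{as:add} or the class satisfying Assumption \ref{as:rank}.
\begin{enumerate}
\item[(i)] Uniformly over the class,
\[
L(\widehat R_{\rm c},R)=O_p\Big(\frac1{Tn_1}+\frac1{p_1^2}\Big),\qquad
L(\widehat C_{\rm c},C)=O_p\Big(\frac1{Tn_2}+\frac1{p_2^2}\Big).
\]
\item[(ii)] For some $c>0$, with the supremum taken over the class,
\[
\liminf\ \inf_{\widehat R}\ \sup\ P\Big\{L(\widehat R,R)\ge c\Big(\frac1{Tn_1}+\frac1{p_1^2}\Big)\Big\}>0 .
\]
For the first class, the supremum may be restricted to models that also satisfy Assumptions 1--4 of \citet{Z}.
\end{enumerate}
\end{theorem}

Thus the term $T^{-1}$ can be divided by $p_2$ or by $l$, while the term $p_1^{-2}$ cannot be improved.

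We next determine the constants. As usual in asymptotic minimax theory, we truncate the normalized loss at a level $K$ that tends to infinity last. For $\kappa>0$, let
\[
r(\kappa)=\frac{\tr\Psi_A^{-1}}{Tl\kappa}+\frac{\rho^2\tr\Psi_A^{-2}}{p_1^2},\qquad
\mathcal R_K(\widehat R,\kappa)=\sup_\Theta\E\min\Big\{\frac{L(\widehat R,R)}{r(\kappa)},K\Big\}.
\]

\begin{theorem}\label{t:exact}
Under Assumption \ref{as:g}, with $\iota$ given by \eqref{iota},
\[
\lim_{K\to\infty}\liminf\ \inf_{\widehat R}\mathcal R_K(\widehat R,\iota)
=\lim_{K\to\infty}\limsup\ \inf_{\widehat R}\mathcal R_K(\widehat R,\iota)=1 .
\]
The lower bound holds even if $C,\Psi_A,\Psi_B$ and $\Psi_\eta$ are known.
\end{theorem}

This is the precise form of \eqref{headline}. The risk depends neither on $\Psi_B$ nor on $\omega$, so the unknown column structure costs nothing.

The last theorem compares the estimators. We say that $\widehat R$ \emph{attains} $\kappa$ if $\limsup\mathcal R_K(\widehat R,\kappa)\le1$ for every $K$.

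\begin{theorem}\label{t:est}
Let Assumption \ref{as:g} hold.
\begin{enumerate}
\item[(i)] $\widehat R_{\rm c}$ attains $\iota_{\rm c}=\{1+(\omega+\omega^{-1}-1)/y_2\}^{-1}$. This value is exact:
\[
\lim_{K\to\infty}\liminf\mathcal R_K(\widehat R_{\rm c},\iota_{\rm c})=1 .
\]
\item[(ii)] If $y_1=\infty$ and $l\to\infty$, then $\widehat R_{\rm a}$ attains $\iota=1$.
\item[(iii)] If $y_1,y_2<\infty$, then $\widehat R_\phi$ attains $\iota\corr_\nu^2(\phi,h)$, which can be made arbitrarily close to $\iota$ by the choice of $\phi$.
\item[(iv)] For some $c>0$, the loss of sPCA exceeds $c/T$ with probability bounded away from zero, along every parameter sequence.
\end{enumerate}
\end{theorem}

By Proposition \ref{p:iota}, $\iota_{\rm c}=\iota$ if and only if $y_2=\infty$. When the first term of the risk dominates, the gain over complement projection is the factor $\iota/\iota_{\rm c}$. For square matrices of full rank it is about $0.574(\omega+\omega^{-1})$. For tall matrices of full rank it is $\omega+\omega^{-1}$, so the risk is halved even under white noise. Part (i) holds for any consistent starting value in Algorithm \ref{a:c}.

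\section{Discussion and Future Work}

The two terms of \eqref{headline} have different origins. The first is an information bound. The second arises because $\Sigma_R$ does not determine the loading space exactly when the noise is correlated.

The results are theoretical, and we report no numerical study. The rates allow non-Gaussian, serially dependent data, whereas the exact constant is proved only for independent Gaussian observations of rank $l$. Its extension to other laws remains open, as do row-wise limit distributions for $\widehat R_\phi$ and the analogue of \eqref{cubic} for the tensor model suggested by \citet{Z}.

\appendix
\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

Appendix A proves the propositions, Appendix B the upper rates, Appendix C the lower bounds, and Appendix D the exact upper bounds. Symbols introduced within an appendix are local to it unless recalled. We write $\lesssim$ for an inequality up to a constant, and $\mathsf e_i$ for a standard basis vector. We use three known facts.

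\begin{enumerate}
\item[(F1)] For $p\ge l$, the singular values of a $p\times l$ standard Gaussian matrix lie within $\sqrt l+x$ of $\sqrt p$ with probability at least $1-2\exp(-x^2/2)$ \citep{DS}.
\item[(F2)] If $p_j/l\to y_j\in[1,\infty)$, the spectral distribution of $(G^\top G/l)(H^\top H/l)$ converges in probability, with all moments, to a compactly supported law $\mu$. This law is the free multiplicative convolution of two Marchenko--Pastur laws. Its transform $\chi(z)=\int\lambda(z-\lambda)^{-1}\mu(d\lambda)$ satisfies $z\chi=(\chi+1)(\chi+y_1)(\chi+y_2)$ \citep{Mu,FN}.
\item[(F3)] The traceless symmetric $p\times p$ matrices form an absolutely irreducible representation of the orthogonal group, of dimension $d_p=(p-1)(p+2)/2$. By Schur's lemma, if a symmetric random matrix $M$ has a conjugation-invariant law, then $\E\{\tr(M\Delta)\}^2=\|\Delta\|_F^2\,\E\|M^\circ\|_F^2/d_p$ for traceless symmetric $\Delta$.
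\end{enumerate}

\section{Proofs of Propositions \ref{p:score} and \ref{p:iota}}

\begin{proof}[Proof of Proposition \ref{p:score}]
\emph{Step 1: the law in (F2) is given by \eqref{mu}.}
The number of eigenvalues of the product below $\epsilon^2$ is at most the total number of eigenvalues of its two factors below $\epsilon$. Since $y_1,y_2\ge1$, it follows that $\mu(\{0\})=0$.

The function $\chi$ vanishes at infinity and is a root of a monic cubic with locally bounded coefficients. It is therefore bounded on the upper half-plane, and $\lambda\mu(d\lambda)$ has density $-\pi^{-1}\operatorname{Im}\chi(\lambda+i0)$. In particular, $\mu$ has no atoms.

At $z=\lambda>0$ the cubic has the simple root $-s(\lambda)$, which is analytic in $\lambda$. If $\chi(\lambda+i0)=-s(\lambda)$ at some point, analytic continuation would give $\chi=-s$ for all large $\lambda$, contradicting $\chi\to0$. So $\chi(\lambda+i0)$ is one of the other two roots. Their sum is $s-1-y_1-y_2$ and their product is $y_1y_2/s$. This proves \eqref{mu}, and also
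\begin{equation}\label{re}
2\operatorname{Re}\chi(\lambda+i0)+1+y_1=h(\lambda)\qquad\mu\text{-a.e.}
\end{equation}
The matrix $S$ has the $l$ eigenvalues in (F2) and $p_1-l$ zero eigenvalues, so its limit law is $\nu$.

\emph{Step 2: a monotonicity identity.}
Take a measurable thin singular value decomposition $GH^\top=O_1DO_2^\top$ with $D=\operatorname{diag}(d_i)$, and put $\lambda_i=d_i^2/l^2$. Then $G=O_1N$ and $H=O_2DN^{-\top}$ for a unique $N\in GL(l)$. The map $(G,H)\mapsto(Y,N)$ is a Borel bijection on pairs of full rank.

Replacing $N$ by $NN_0$ sends $(G,H)$ to $(GN_0,HN_0^{-\top})$, which multiplies Lebesgue measure by $|\det N_0|^{p_1-p_2}$. Thus $|\det N|^{p_2-p_1}dG\,dH$ is invariant under right translation of $N$. It is therefore the product of a measure in $Y$ and Haar measure in $N$. With $W=NN^\top$, the conditional density of $N$ given $Y$ with respect to Haar measure is proportional to
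\[
(\det W)^{(p_1-p_2)/2}\exp\{-\tfrac12\tr(W+D^2W^{-1})\}.
\]
In other words, $W$ has a matrix generalized inverse Gaussian law. Haar measure on $GL(l)$ is also left invariant. Changing the signs of rows of $N$ shows that $\E(W/l\mid Y)$ is diagonal, say $\operatorname{diag}(\alpha_i)$. Hence $\E(GG^\top/l\mid Y)=O_1\operatorname{diag}(\alpha_i)O_1^\top$.

For $i\ne j$, substitute $N\mapsto(I+\epsilon\mathsf e_i\mathsf e_j^\top)N$ in the integral defining $\E(W_{ij}\mid Y)$, and differentiate at $\epsilon=0$. This is allowed because the density decays exponentially in $\|W\|+\|W^{-1}\|$. The determinant is unchanged. The derivatives of $W_{ij}$, $\tr W$ and $\tr(D^2W^{-1})$ are $W_{jj}$, $2W_{ij}$ and $-2d_j^2(W^{-1})_{ij}$. Therefore
\[
l\alpha_j=\E(W_{ij}^2\mid Y)-d_j^2\,\E\{W_{ij}(W^{-1})_{ij}\mid Y\}.
\]
Exchanging $i$ and $j$ and eliminating the last expectation gives $l(\lambda_i\alpha_j-\lambda_j\alpha_i)=(\lambda_i-\lambda_j)\E(W_{ij}^2\mid Y)$. In particular,
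\begin{equation}\label{mono}
(\lambda_i-\lambda_j)(\lambda_i\alpha_j-\lambda_j\alpha_i)\ge0 .
\end{equation}

\emph{Step 3: mixed moments.}
For $q\ge1$, Gaussian integration by parts in $G$ gives
\[
\E\tr(GG^\top S^q)=\sum_{i,a}\E\frac{\partial(S^qG)_{ia}}{\partial G_{ia}}
=(l+q)\E\tr S^q+\sum_{j=0}^{q-1}\E(\tr S^j\tr S^{q-j}),
\]
where $\tr S^0=p_1$. By the Gaussian Poincar\'e inequality and (F1), the variance of $l^{-2}\tr(GG^\top S^q)$ tends to zero. The same is then true of its conditional expectation $l^{-1}\sum_i\alpha_i\lambda_i^q$. Writing $\mu_q$ for the moments of $\mu$, we obtain
\begin{equation}\label{mixed}
\frac1l\sum_i\alpha_i\lambda_i^q\to(1+y_1)\mu_q+\sum_{j=1}^{q-1}\mu_j\mu_{q-j}\quad\text{in probability}.
\end{equation}
The right side is the coefficient of $z^{-q}$ in $\chi(\chi+1+y_1)$.

\emph{Step 4: conclusion.}
We have $0\le\alpha_i\le\E(\|G\|^2/l\mid Y)$. By (F1), all pairs $(\lambda_i,\alpha_i)$ lie in a fixed compact set with probability tending to one. Every subsequence thus has a further subsequence along which, almost surely, this inclusion holds eventually and the limits in (F2) and \eqref{mixed} hold for all $q$.

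Fix such an outcome, and take any weak limit of the empirical law of the pairs. Its first marginal is $\mu$, and any two points of its support satisfy \eqref{mono}. So $\alpha/\lambda$ is nonincreasing in $\lambda>0$ on the support, and only countably many $\lambda$ carry more than one value of $\alpha$. Since $\mu$ has no atoms, the limit is carried by the graph of a bounded Borel function $\alpha(\lambda)$. By \eqref{mixed},
\[
\int\frac{\lambda\alpha(\lambda)}{z-\lambda}\,\mu(d\lambda)=\chi(z)\{\chi(z)+1+y_1\}.
\]
Taking imaginary parts at $\lambda+i0$ and using \eqref{re} gives $\alpha=h$, $\mu$-almost everywhere.

The function $s$ extends continuously to $[0,\infty)$, so $l^{-1}\sum_i\{\alpha_i-h(\lambda_i)\}^2\to0$ in probability. This quantity is uniformly integrable by (F1) and the bound $h(\lambda)\lesssim1+\lambda$.
\end{proof}

Taking traces in Proposition \ref{p:score} gives $\int h\,d\nu=1$. For every polynomial $\phi$, the proposition and (F2) then give
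\begin{equation}\label{conseq}
\frac{\E\|\E(GG^\top\mid Y)-lI\|_F^2}{l\,p_1^2}\to\iota,\qquad
\frac{\E\tr\{\phi(S)^\circ GG^\top\}}{p_1^2}\to c_\phi .
\end{equation}

\begin{proof}[Proof of Proposition \ref{p:iota}]
Since $\E\|GG^\top-lI\|_F^2=lp_1(p_1+1)$, Jensen's inequality and \eqref{conseq} give $\iota\le1$. By Cauchy--Schwarz, $1=(\int h\,d\nu)^2\le y_1^{-1}\int h^2d\nu$, so $\iota\ge1-1/y_1$.

The equation for $\chi$ gives $\mu_1=y_1y_2$ and $\mu_2=y_1y_2(y_1+y_2+y_1y_2)$. Hence $\var_\nu(\lambda)=y_1y_2(1+y_2)$. Taking $q=1$ in \eqref{mixed} gives $\cov_\nu(\lambda,h)=y_1y_2$. By Cauchy--Schwarz, $\iota\ge y_2/(1+y_2)$. Equality would make $\lambda$ an affine function of $s$ on an infinite set, which \eqref{cubic} excludes.

If $y_1=y_2=1$, then under $\mu$ the variable $s$ has mean $2$ and density $(2s+1)(2\pi s)^{-1}\sqrt{(4-s)/s}$ on $(1,4)$. Substituting $s=4\cos^2x$ gives
\[
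\iota=\frac1\pi\int_0^{\pi/3}s(2s+1)(4-s)\,dx-4=\frac{9\sqrt3}{4\pi}-\frac23 .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{t:rate}(i)}

We use the following standard form of eigenspace perturbation.

\begin{lemma}\label{l:pert}
Let $M=wDw^\top+\mathcal E$ be symmetric, with $w^\top w=I_k$, $D\succeq cI$ and $\|\mathcal E\|/c$ sufficiently small. Put $\hat w=\eig(M,k)$ and $\zeta=Q_wMwD^{-1}$. Then the top $k$ eigenvalues of $M$ are at least $c/2$. With constants depending only on $c$ and $k$,
\[
\|Q_w\hat w\|_F\lesssim\|\mathcal E\|,\qquad
\|P_{\hat w}-P_w-\zeta w^\top-w\zeta^\top\|_F\lesssim\|\mathcal E\|\,\|\zeta\|_F .
\]
\end{lemma}

\begin{proof}
Weyl's inequality bounds the diagonal matrix $\widehat D$ of top eigenvalues. The identity $Q_w\hat w=Q_w\mathcal E\hat w\widehat D^{-1}$ gives the first inequality. So $\hat w$ has the same span as $w+\zeta'$, where $w^\top\zeta'=0$ and $\|\zeta'\|_F\lesssim\|\mathcal E\|$. Invariance of this span under $M$ gives
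\[
\zeta'D=Q_wMw+Q_w\mathcal E\zeta'-\zeta'w^\top\mathcal E(w+\zeta').
\]
Thus $\|\zeta'-\zeta\|_F\lesssim\|\mathcal E\|\|\zeta\|_F$. Finally, $P_{\hat w}-P_w=\zeta'w^\top+w\zeta'^\top+O(\|\zeta'\|_F^2)$.
\end{proof}

Put $a_t=E_t/\sqrt{p_2}$, $b_t=F_t/\sqrt{p_1}$ and $\varepsilon_t=e_t/\sqrt{p_1p_2}$. Then
\[
x_t:=\frac{X_t}{\sqrt{p_1p_2}}=ug_t^\top+d_t,\qquad g_t=a_t+vZ_t^\top,\qquad d_t=b_tv^\top+\varepsilon_t .
\]
Let $\epsilon_j=(Tn_j)^{-1/2}+p_j^{-1}$ for $j=1,2$.

\begin{lemma}\label{l:mom}
Under Assumption \ref{as:add} or \ref{as:rank}, there is $c>0$ such that $\av{a_t^\top Q_va_t}\succeq2cI$ with probability tending to one. Moreover, $\av{\|g_t\|_F^2}=O_p(1)$, and
\begin{gather*}
\|\av{\varepsilon_t\varepsilon_t^\top}\|+\|\av{\varepsilon_tQ_va_t}\|=O_p(\epsilon_1),\\
\|\av{b_tb_t^\top}\|=O_p(T^{-1/2}+p_1^{-1}),\qquad \|\av{d_t\otimes g_t}\|_F=O_p(T^{-1/2}).
\end{gather*}
\end{lemma}

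\begin{proof}
\emph{Under Assumption \ref{as:add}.} The first part of \eqref{weak} bounds by $m$ the operator norm of the second-moment matrix of the whole array $W$. So, for coefficients $\gamma_{t,\alpha}$ independent of $W$,
\begin{equation}\label{schur}
\E\Big(\sum_{t,\alpha}\gamma_{t,\alpha}W_{t,\alpha}\Big)^2\le m\,\E\sum_{t,\alpha}\gamma_{t,\alpha}^2 .
\end{equation}
Applied entrywise, this gives $\E\|g_t\|_F^2\lesssim1$, $\E\|v^\top a_t\|_F^2\lesssim p_2^{-1}$ and $\E\|\av{\varepsilon_tQ_va_t}\|_F^2\lesssim(Tp_2)^{-1}$. Applied to $e$ and $F$ separately, it gives $\E\|\av{d_t\otimes g_t}\|_F^2\lesssim T^{-1}$. It also gives $\|\E\varepsilon_t\varepsilon_t^\top\|+\|\E b_tb_t^\top\|\lesssim p_1^{-1}$.

By the second part of \eqref{weak}, the expected squared Frobenius distances of $\av{\varepsilon_t\varepsilon_t^\top}$ and $\av{a_t^\top a_t}$ from their means are $O((Tp_2)^{-1})$. For $\av{b_tb_t^\top}$ the corresponding quantity is $O(T^{-1})$. All the claims follow.

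\emph{Under Assumption \ref{as:rank}.} The variance of a time average is at most $m/T$ times that of one term, so we may fix $t$. Let $\mathcal K=\eta_t^\top Q\eta_t/p_2$ with $Q\in\{I,Q_v\}$. Then $\E\mathcal K_{ii}^2\le m$, and $\E\mathcal K_{ij}^2\le m^2/p_2\le m^2/l$ for $i\ne j$.

Let each of $f,f'\in\mR^l$ be a row of $\xi_t$ or a column of $A_t$. In $f^\top\mathcal Kf'$, the diagonal terms are independent, and terms belonging to different unordered off-diagonal pairs are uncorrelated. Hence $\var(f^\top\mathcal Kf'/l)\lesssim1/l$. The entries of $p_1\varepsilon_t\varepsilon_t^\top$, $\sqrt{p_1}\,\varepsilon_tQ_va_t$ and $a_t^\top Q_va_t$ all have this form. The means of these matrices are $\Psi_\xi$, $0$ and $\Psi_A\tr(Q_v\Psi_\eta)/p_2$, which proves the three corresponding claims.

The entries of $Z_t,E_t,F_t,e_t$ are normalized sums of $l$ independent centered variables, and so have bounded fourth moments. Also $\E b_tb_t^\top=(\tr\Psi_B)\Psi_\xi/p_1$. Finally, $\E(d_t\otimes g_t)=0$, because $g_t$ is linear in $A_t$ and $d_t$ does not involve $A_t$. The remaining claims follow.
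\end{proof}

Work on an event of probability arbitrarily close to one on which Lemma \ref{l:mom} and its transposed version hold with fixed constants. This event does not depend on the iteration index. Let $\delta_{1,j}=\|Q_uu_j\|_F$ and $\delta_{2,j}=\|Q_vv_j\|_F$.

\medskip\noindent\emph{Step 1: contraction.}
With $\mathcal L(Q)=\av{d_tQg_t}$,
\begin{equation}\label{dec}
M_1(Q)=u\av{g_t^\top Qg_t}u^\top+u\mathcal L(Q)^\top+\mathcal L(Q)u^\top+\av{d_tQd_t^\top}.
\end{equation}
For $Q=I$, we have $\av{g_t^\top g_t}\succeq\av{a_t^\top Q_va_t}$ and $\|\av{d_td_t^\top}\|\to0$. Also $\|\mathcal L(I)\|^2\le\|\av{d_td_t^\top}\|\|\av{g_t^\top g_t}\|$. Lemma \ref{l:pert} gives $\delta_{1,0}\to0$, and likewise $\delta_{2,0}\to0$.

Now take $Q=Q_{v_j}$ with $\delta_{2,j}$ small. Then $\av{g_t^\top Qg_t}\succeq cI$, and
\[
\|\av{d_tQd_t^\top}\|\le2\|\av{\varepsilon_t\varepsilon_t^\top}\|+2\delta_{2,j}^2\|\av{b_tb_t^\top}\|.
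\]
Moreover, $\mathcal L(Q_v)=\av{\varepsilon_tQ_va_t}$. For every matrix $\Omega$, Cauchy--Schwarz gives $\|\mathcal L(\Omega)\|_F\le\|\av{d_t\otimes g_t}\|_F\|\Omega\|_F$. Hence
\begin{equation}\label{rec}
\delta_{1,j+1}\lesssim\epsilon_1+T^{-1/2}\delta_{2,j}^2+\|\mathcal L(P_{v_j}-P_v)\|\lesssim\epsilon_1+T^{-1/2}\delta_{2,j}.
\end{equation}
The same holds with the modes exchanged. For large $T$ the coefficient of $\delta_{2,j}$, constant included, is below $1/3$, so all iterates remain small. Since $3^{-J}\le(p_1p_2)^{-1}$,
\begin{equation}\label{crude}
\delta_{1,j}\lesssim\epsilon_1+T^{-1/2}\epsilon_2,\qquad\delta_{2,j}\lesssim\epsilon_2+T^{-1/2}\epsilon_1\qquad(j\ge J).
\end{equation}
We have $T^{-1/2}\epsilon_2\le2\epsilon_1$ under Assumption \ref{as:rank}, and also under Assumption \ref{as:add} if $p_2\le Tp_1$. This proves the bound for $R$ in these cases.

\medskip\noindent\emph{Step 2: Assumption \ref{as:add} with $p_2>Tp_1$.}
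For $j\ge J$, \eqref{crude} gives $\delta_{2,j}\lesssim(Tp_1)^{-1/2}$, so $\delta_{2,j}^2\lesssim\epsilon_1$. With $\Delta=Q_vP_{v_j}v$,
\begin{equation}\label{blocks}
P_{v_j}-P_v=\Delta v^\top+v\Delta^\top+Q_vP_{v_j}Q_v-P_vQ_{v_j}P_v .
\end{equation}
Here $\|\Delta\|_F\le\delta_{2,j}$, and each of the last two terms has Frobenius norm at most $\delta_{2,j}^2$. By the first inequality in \eqref{rec}, it remains to bound
\[
\mathcal L(\Delta v^\top+v\Delta^\top)=\av{\varepsilon_t\Delta v^\top g_t}+\av{\varepsilon_tv\Delta^\top a_t}+\av{b_t\Delta^\top a_t}.
\]
We intersect our event with those given by Markov's inequality for the moment bounds below. None of them involves $j$.

For a single $t$, \eqref{weak} gives $\E\|\varepsilon_t\|^2\lesssim p_1^{-1}+p_2^{-1/2}$, as in Lemma \ref{l:mom}. So the first term is $\lesssim(Tp_1)^{-1/2}(p_1^{-1/2}+p_2^{-1/4})\lesssim\epsilon_1$. The second term is $\lesssim\epsilon_1$, because \eqref{schur} gives $\E\|\av{\varepsilon_tv\otimes a_t}\|_F^2\lesssim(Tp_2)^{-1}$.

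For the third term, let $\widehat D$ contain the top eigenvalues of $M_2(Q_{u_{j-1}})$, and put $f_t=Q_{u_{j-1}}x_tv_j\widehat D^{-1}v_j^\top v$. Then $\av{\|f_t\|_F^2}\le\tr\widehat D^{-1}\lesssim1$. The eigenvector equation for $v_j$ gives
\[
\Delta=Q_v\av{x_t^\top f_t}=Q_v\av{g_tu^\top f_t}+Q_v\av{\varepsilon_t^\top f_t}.
\]
The first summand has norm $\lesssim\delta_{1,j-1}$.

Let $\Gamma_{ii'}=\av{b_{t,i}a_{t,i'}^\top}Q_v$, where the second subscripts select columns. Column $i'$ of the third term is $\sum_i\Gamma_{ii'}\Delta_i$. The matrices $\Gamma_{ii'}$ are independent of $e$, so \eqref{schur} gives $\E\|\Gamma_{ii'}\|_F^2\lesssim T^{-1}$ and $\E\|\Gamma_{ii'}\varepsilon_t^\top\|_F^2\lesssim(Tp_2)^{-1}$. By Cauchy--Schwarz, the third term is $\lesssim T^{-1/2}\delta_{1,j-1}+\epsilon_1$.

Thus $\delta_{1,j+1}\lesssim\epsilon_1+T^{-1/2}\delta_{1,j-1}$ for $j\ge J$. Applying this $J$ times gives $\delta_{1,4J}\lesssim\epsilon_1$. The bound for $C$ follows by symmetry, and all constants are uniform over the class. \qed

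\medskip
Under Assumption \ref{as:rank} we have $\av{a_t^\top Q_va_t}\to\Psi_A$ and $\av{g_t^\top g_t}\to(1+\tr\Psi_B)\Psi_A$ in probability. So \eqref{dec} also yields, in operator norm,
\begin{equation}\label{lln}
M_1(Q_{v_{4J-1}})=u\Psi_Au^\top+o_p(1),\qquad M_1(I)=(1+\tr\Psi_B)\,u\Psi_Au^\top+o_p(1).
\end{equation}

\section{Lower Bounds in Theorems \ref{t:rate} and \ref{t:exact}}

We first treat Theorem \ref{t:exact}. Write $p=p_1$, $k=k_1$, $n=l\iota$ and $r=r(\iota)$. After rotating the factors, $\Psi_A=\operatorname{diag}(\psi_j)$. Fix $C$ with bounded entries, and take $\Psi_\eta=I$.

\medskip\noindent\emph{Step 1: the prior.}
Let the columns of $w,w'\in\mR^{p\times k}$ be the normalized indicators of $2k$ disjoint sets of size $\lfloor p/(2k)\rfloor$. With $\sin\alpha_j=\rho/(p\psi_j)$, define
\[
\beta_j=w_j'\sin\alpha_j,\qquad w_j^\pm=w_j\cos\alpha_j\pm\beta_j,\qquad \Sigma_0=I+p\,w\Psi_Aw^\top,
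\]
and $\Psi^\pm=\Sigma_0-p\,w^\pm\Psi_Aw^{\pm\top}$. On the plane spanned by $w_j$ and $w_j'$, the matrix $\Psi^\pm-I$ has eigenvalues $\rho$ and $-\rho$. It vanishes on the orthogonal complement of these planes. Thus $\tr\Psi^\pm=p$ and $\|\Psi^\pm-I\|=\rho$. Also $\|\beta\|_F^2=\rho^2\tr\Psi_A^{-2}/p^2$.

For $\theta\in\mR^{p\times k}$, put
\[
O_\theta=\exp(Q_w\theta w^\top-w\theta^\top Q_w),\qquad R=\sqrt p\,O_\theta w^\pm,\qquad\Psi_\xi=O_\theta\Psi^\pm O_\theta^\top .
\]
These parameters lie in $\Theta$. Since $\Sigma_R=O_\theta\Sigma_0O_\theta^\top$, the law of the data does not depend on the sign.

Fix $b>0$ and set $\vartheta=b/\sqrt{pTn}$. Choose the sign uniformly. Independently, draw the entries of $\theta$ independently from the density $\vartheta^{-1}\cos^2\{\pi x/(2\vartheta)\}$ on $[-\vartheta,\vartheta]$. This density has Fisher information $\pi^2/\vartheta^2$.

\medskip\noindent\emph{Step 2: reduction to a linear parameter.}
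Let $\gamma=Q_w\theta\pm\beta$. Then $\|\theta\|_F^2+\|\gamma\|_F^2\le K_0r$, for a constant $K_0$ depending on $b$. Expanding the exponential gives $u=w+\gamma+O(r)$, and hence $Q_wP_uw=\gamma+O(r)$, in Frobenius norm. For any estimator, $L\ge\|Q_w(P_{\hat u}-P_u)w\|_F^2$. Let $\hat\gamma$ be the projection of $Q_wP_{\hat u}w$ onto the Frobenius ball of radius $\sqrt{K_0r}$. Then, uniformly,
\begin{equation}\label{trunc}
\|\hat\gamma-\gamma\|_F^2/r\le\min(L/r,4K_0)+o(1).
\end{equation}
The sign is independent of $\theta$ and the data, so under the prior
\begin{equation}\label{split}
\E\|\hat\gamma-\gamma\|_F^2=\E\|\hat\gamma-Q_w\theta\|_F^2+\|\beta\|_F^2 .
\end{equation}

\medskip\noindent\emph{Step 3: information.}
Represent $U_t=O_\theta\Sigma_0^{1/2}G_t$. The score of $U_t$ for $\theta_{ij}$ is $\frac12\tr\{(G_tG_t^\top-lI)\mathcal B\}$, where
\[
\mathcal B=\Sigma_0^{-1/2}(\Omega\Sigma_0-\Sigma_0\Omega)\Sigma_0^{-1/2},\qquad\Omega=O_\theta^\top\,\partial O_\theta/\partial\theta_{ij}.
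\]
The matrix $\mathcal B$ is symmetric and traceless. In Frobenius norm, $\Omega=Q_w\mathsf e_iw_j^\top-w_j\mathsf e_i^\top Q_w+O(\|\theta\|_F)$, and the map $\Omega\mapsto\mathcal B$ has norm $O(\sqrt p)$. The image of the leading term has squared norm $2\|Q_w\mathsf e_i\|^2(p\psi_j)^2/(1+p\psi_j)$. Hence $\|\mathcal B\|_F^2\le\{2+o(1)\}p\psi_j$, uniformly in $i$ and $\theta$.

Given $\theta$, observing $X_t$ is equivalent to observing $Y_t$. Let $\mathcal J_t=\E(G_tG_t^\top\mid Y_t)-lI$, whose law is conjugation invariant. Then
\[
\E\|\mathcal J_t\|_F^2\le\{1+o(1)\}p^2n .
\]
This follows from \eqref{conseq} if $y_1,y_2$ are finite, and from Jensen's bound $lp(p+1)$ otherwise. By (F3), the centered variable $\frac12\tr(\mathcal J_t\mathcal B)$ has variance at most $\{1+o(1)\}p\psi_jn$.

Let $\mathcal S_{ij}$ be the derivative in $\theta_{ij}$ of the log joint density of $\theta$ and all $(U_t,V_t)$. Since $\hat\gamma$ is bounded and the prior density vanishes at the endpoints, integration by parts gives
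\[
\sum_i\E\{(\hat\gamma-Q_w\theta)_{ij}\,\mathcal S_{ij}\}=\tr Q_w=p-k .
\]
We may replace $\mathcal S_{ij}$ by its conditional expectation given $\theta$ and the data. The second moment of the latter is at most $\{1+o(1)\}Tp\psi_jn+\pi^2/\vartheta^2$. Applying Cauchy--Schwarz and summing over $j$, we get
\[
\E\|\hat\gamma-Q_w\theta\|_F^2\ge\frac{1-o(1)}{Tn}\sum_j\frac1{\psi_j+\pi^2/b^2}.
\]
Combine this with \eqref{trunc} and \eqref{split}, and let $b\to\infty$. This proves the lower bound in Theorem \ref{t:exact}.

\medskip\noindent\emph{Step 4: Theorem \ref{t:rate}(ii).}
Take $\rho=1/2$ and $b=1$. Under Assumption \ref{as:rank}, use Steps 1--3 with $n=l$, which needs only Jensen's bound.

Under Assumption \ref{as:add}, let the vectorizations of $Z_t,E_t^\top,F_t,e_t$ be independent centered Gaussian vectors, independent over $t$. Give them covariance matrices $\Psi_B\otimes\Psi_A$, $I\otimes\Psi_A$, $\Psi_B\otimes\Psi_\xi$ and $I\otimes\Psi_\xi$. Then $X_t\Sigma_C^{-1/2}$ has $p_2$ independent $N(0,\Sigma_R)$ columns. Steps 1--3 apply with this observed matrix in place of $U_t$, and with $n=p_2$.

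In both cases the Bayes risk satisfies $\E\min(L/r,K)\ge2c$ for constants $c,K>0$, where $r\asymp(Tn)^{-1}+p^{-2}$. Hence $P(L\ge cr)\ge c/K$ at some parameter.

It remains to check the conditions on the additive models. The entries of $\Psi^\pm-I$ are $O(1/p)$, and those of the exponent of $O_\theta$ are $o(1/p)$. So $O_\theta$, $O_\theta^\top$ and $\Psi_\xi$ have bounded absolute row sums, and $R$ has bounded entries. The Gaussian fourth-moment formula then gives \eqref{weak}, and all of Assumption 4 of \citet{Z}. Their Assumptions 1--3 hold if we take $\Psi_A$ and $\Psi_B$ with simple eigenvalues. \qed

\section{Proof of Theorem \ref{t:est} and the Upper Bound in Theorem \ref{t:exact}}

We argue along an arbitrary sequence of parameters in $\Theta$, which gives uniformity. Let $\bar u=\eig(\Sigma_R,k_1)$, let $\Lambda$ be the diagonal matrix of the corresponding eigenvalues, and put $\bar Q=Q_{\bar u}$. By Weyl's inequality, the eigenvalues in $\Lambda$ are within $O(1)$ of those of $p_1\Psi_A$, and $\|\bar Q\Sigma_R\|\lesssim1$. Hence
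\begin{equation}\label{pop}
\tr(\bar Q\Sigma_R)\tr\Lambda^{-1}\to\tr\Psi_A^{-1},\qquad\|u\Psi_Au^\top-\bar u\Lambda\bar u^\top/p_1\|\to0 .
\end{equation}
The eigenvector equation gives $Q_u\bar u=Q_u(\Psi_\xi-I)\bar u(\Lambda-I)^{-1}$, so
\begin{equation}\label{bias}
\|Q_u\bar u\|_F^2\le\{1+o(1)\}\rho^2\tr\Psi_A^{-2}/p_1^2 .
\end{equation}

For each of the estimators in parts (i)--(iii), we shall prove an expansion in Frobenius norm,
\begin{equation}\label{exp}
P_{\hat u}-P_{\bar u}=\zeta\bar u^\top+\bar u\zeta^\top+o_p\{(Tl)^{-1/2}\},\qquad\bar u^\top\zeta=0,\quad\E\zeta=0,
\end{equation}
with $\limsup Tl\,\E\|\zeta\|_F^2\le\tr\Psi_A^{-1}/\kappa$. This implies that the estimator attains $\kappa$. Indeed,
\[
\widetilde L=\tfrac12\|\zeta\bar u^\top+\bar u\zeta^\top+P_{\bar u}-P_u\|_F^2
\]
has mean $\E\|\zeta\|_F^2+\|Q_u\bar u\|_F^2\le\{1+o(1)\}r(\kappa)$, and $L=\widetilde L+o_p\{r(\kappa)\}$.

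Below, $N_t=\bar QU_t$ and $f_t=U_t^\top\bar u$. The matrices $N_t,f_t,V_t$ are independent, and the rows of $f_t$ are independent $N(0,\Lambda)$ vectors.

\subsection{Parts (i) and (iv)}

The summands of $\av{\bar Qx_t\otimes x_t^\top\bar u}$, with $x_t=X_t/\sqrt{p_1p_2}$, are independent and centered, and $\E\|x_t\|_F^4\lesssim1$. So this average has Frobenius norm $O_p(T^{-1/2})$. By \eqref{crude}, $\|Q_{v_{4J-1}}-Q_v\|_F=o_p(l^{-1/2})$. Therefore
\[
\bar Q\{M_1(Q_{v_{4J-1}})-M_1(Q_v)\}\bar u=o_p\{(Tl)^{-1/2}\}.
\]
Lemma \ref{l:pert}, \eqref{lln} and \eqref{pop} now give \eqref{exp} with
\[
\zeta=l^{-1}\av{N_t\mathcal K_tf_t}\Lambda^{-1},\qquad\mathcal K_t=V_t^\top Q_vV_t/p_2 .
\]
With $\Omega=Q_v\Psi_\eta Q_v$, Gaussian moments give
\begin{equation}\label{varc}
Tl\,\E\|\zeta\|_F^2=\tr(\bar Q\Sigma_R)\tr\Lambda^{-1}\cdot\frac{(\tr\Omega)^2+(l+1)\tr\Omega^2}{p_2^2}.
\end{equation}
Here $\tr\Omega=p_2+O(1)$ and $\tr\Omega^2=\tr\Psi_\eta^2+O(1)$. Every eigenvalue $x$ of $\Psi_\eta$ satisfies $x^2\le(\omega+\omega^{-1})x-1$. Thus $\tr\Psi_\eta^2\le(\omega+\omega^{-1}-1)p_2$, and $\widehat R_{\rm c}$ attains $\iota_{\rm c}$.

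The last inequality is asymptotically an equality when all but one of the eigenvalues lie in $\{\omega^{-1},\omega\}$. Likewise, \eqref{bias} is asymptotically an equality for the pair $(R,\Psi_\xi)$ of Appendix C with $\theta=0$. At these parameters, $\E\widetilde L/r(\iota_{\rm c})\to1$. The variable $\widetilde L$ is a nonnegative polynomial of bounded degree in Gaussian variables. Hypercontractivity gives $\E\widetilde L^2\lesssim(\E\widetilde L)^2$, so truncation is negligible as $K\to\infty$. This proves (i).

For sPCA, use the second part of \eqref{lln}. The same expansion holds with $\mathcal K_t=V_t^\top V_t/\{p_2(1+\tr\Psi_B)\}$ and remainder $o_p(\|\zeta\|_F)$. Formula \eqref{varc} holds with $\Omega=\Sigma_C/(1+\tr\Psi_B)$. Now $\tr\Omega^2\asymp p_2^2$, so $\E\|\zeta\|_F^2\asymp1/T$. Thus $\E\widetilde L\gtrsim1/T$ and $L=\widetilde L+o_p(\E\widetilde L)$. Hypercontractivity and the Paley--Zygmund inequality prove (iv).

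\subsection{Part (ii)}

The columns of $U_tf_t(f_t^\top f_t)^{-1}=\bar u+N_tf_t(f_t^\top f_t)^{-1}$ lie in the range of $\Pi_t$. By the formula for the inverse Wishart mean,
\begin{equation}\label{iw}
\E\|(I-\Pi_t)\bar u\|_F^2\le\E\|N_tf_t(f_t^\top f_t)^{-1}\|_F^2=\frac{\tr(\bar Q\Sigma_R)\tr\Lambda^{-1}}{l-k_1-1}.
\end{equation}
Let $\zeta=\av{\bar Q\Pi_t\bar u}=-\av{\bar Q(I-\Pi_t)\bar u}$. The reflection $I-2P_{\bar u}$ preserves the law of $U_t$ and changes the sign of $\bar Q\Pi_t\bar u$. So the summands are centered, and \eqref{iw} gives $\limsup Tl\,\E\|\zeta\|_F^2\le\tr\Psi_A^{-1}$.

By Lemma \ref{l:pert}, it remains to show that $\|\av{\Pi_t}-P_{\bar u}\|=o_p(1)$. In view of \eqref{iw}, only the block $\bar Q\av{\Pi_t}\bar Q=\av{N_t(U_t^\top U_t)^{-1}N_t^\top}$ needs a bound. Since $l/p_1\to0$, (F1) shows that $U_t^\top U_t\succeq(1-\rho)p_1I/2$ for all but a fraction $o_p(1)$ of the indices $t$. On the other indices we use $\|\Pi_t\|\le1$. Applying (F1) once more,
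\[
\|\bar Q\av{\Pi_t}\bar Q\|\lesssim\frac{\|(G_1,\dots,G_T)\|^2}{Tp_1}+o_p(1)=O_p\Big(\frac1T+\frac l{p_1}\Big)+o_p(1)=o_p(1).
\]

\subsection{Part (iii)}

Here $l\asymp p_1\asymp p_2$, and all moments of $\|Y_t\|$ are bounded by (F1). Matrix remainders are in operator norm, which is equivalent to the Frobenius norm for matrices with $k_1$ columns.

\medskip\noindent\emph{Step 1: the pilot estimates.}
Averages in this step are over the first half, of size $T'$. Let $\bar v=\eig(\Sigma_C,k_2)$. The expansion in part (i) uses only the traces and the boundedness of the noise covariances. So it applies to the transposed data, and gives $\delta:=\|P_{\hat v}-P_{\bar v}\|_F=O_p\{(Tl)^{-1/2}\}$.

As in \eqref{blocks}, the diagonal blocks of $P_{\hat v}-P_{\bar v}$ are $O(\delta^2)$. The norm of $\Sigma_C^{1/2}$ is $O(\sqrt l)$ on the span of $\bar v$ and $O(1)$ on its complement. Hence
\[
\|\Sigma_C^{1/2}(Q_{\hat v}-Q_{\bar v})\Sigma_C^{1/2}\|\lesssim\sqrt l\,\delta+l\delta^2=O_p(T^{-1/2}).
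\]
Put $\Omega=Q_{\bar v}\Sigma_C$, so that $\|\Omega\|\lesssim1$ and $\tr\Omega\asymp l$. By \eqref{white},
\[
l^{-1}\Sigma_R^{-1/2}\av{X_tQ_{\hat v}X_t^\top}\Sigma_R^{-1/2}=\mathcal G\mathcal W\mathcal G^\top+O_p(T^{-1/2}).
\]
Here $\mathcal G=(G_1,\dots,G_{T'})$, and $\mathcal W$ is block diagonal with blocks $\mathcal W_t=H_t^\top\Omega H_t/(T'l^2)$.

We have $\tr\mathcal W=\tr\Omega/l+o_p(1)$, and (F1) gives $\sum_t\|\mathcal W_t\|^2=O_p(T^{-1}l^{-2})$. Condition on $\mathcal W$. Bernstein's inequality for weighted chi-squares, with a union bound over a $1/4$-net of the unit sphere, gives
\[
\|\mathcal G\mathcal W\mathcal G^\top-(\tr\mathcal W)I\|=O_p(\sqrt{p_1}\|\mathcal W\|_F+p_1\|\mathcal W\|)=O_p(T^{-1/2}).
\]
Let $\Sigma=\Sigma_R/\tr\Sigma_R$. After normalizing the trace, $\widehat\Sigma_R=\Sigma^{1/2}\{I+O_p(T^{-1/2})\}\Sigma^{1/2}$. The analogous statement holds for $\widehat\Sigma_C$. By Chebyshev's inequality, $\hat\tau=\{1+O_p(T^{-1/2})\}\tr\Sigma_R\tr\Sigma_C$.

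\medskip\noindent\emph{Step 2: linearization.}
Take the polar decomposition $\widehat\Sigma_R^{-1/2}\Sigma^{1/2}=O(I+\Delta)$, with $O$ orthogonal and $\Delta$ symmetric. Put $I+\Delta'=\hat\tau^{-1}(\tr\Sigma_R)\Sigma_C^{1/2}\widehat\Sigma_C^{-1}\Sigma_C^{1/2}$. Both $\Delta$ and $\Delta'$ are $O_p(T^{-1/2})$ and independent of the second half, over which we now average. Substitution gives $\widetilde\Sigma=\Sigma^{1/2}\Xi\Sigma^{1/2}$, where
\begin{gather*}
\Xi=(I+\Delta)^{-1}\{I+c_\phi^{-1}\av{\Phi_t(\Delta,\Delta')}\}(I+\Delta)^{-1},\\
\Phi_t(\Delta,\Delta')=\phi\{(I+\Delta)Y_t(I+\Delta')Y_t^\top(I+\Delta)\}^\circ .
\end{gather*}
Write $\Phi_t=\Phi_t(0,0)$, and let $\dot\Phi_t(\Delta,\Delta')$ be the linear part in $(\Delta,\Delta')$. Put $\epsilon=\|\Delta\|+\|\Delta'\|$. When $\epsilon\le1$, the norms of the linear part and of the remainder are at most $\epsilon$ and $\epsilon^2$, respectively, times a fixed polynomial in $\|Y_t\|$. In particular, $\|\Xi\|=O_p(1)$.

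We compute means with $\Delta,\Delta'$ held fixed. Left orthogonal invariance of $Y_t$ makes $\E\Phi_t(0,\Delta')$ a traceless multiple of $I$, hence zero. Thus $\E\Phi_t=0$ and $\E\dot\Phi_t(0,\Delta')=0$. The linear map $\Delta\mapsto\E\dot\Phi_t(\Delta,0)$ commutes with orthogonal conjugation and has traceless values. By (F3), it equals $2c'\Delta^\circ$ for a scalar $c'$.

Differentiating the density of $(I+\Delta)G_t$ shows that this map also equals $\E[\Phi_t\tr\{(G_tG_t^\top-lI)\Delta\}]$. Taking its trace on the traceless symmetric matrices and using \eqref{conseq},
\[
c'=\frac{\E\tr(\Phi_tG_tG_t^\top)}{(p_1-1)(p_1+2)}\to c_\phi .
\]
Conditionally on the first half, Chebyshev's inequality for independent centered $p_1\times k_1$ matrices gives
\begin{gather*}
\av{\Phi_t}\bar u=O_p(T^{-1/2}),\qquad\av{\Phi_t}\Delta\bar u=O_p(T^{-1}),\\
\av{\dot\Phi_t(\Delta,\Delta')}\bar u=2c'\Delta^\circ\bar u+O_p(T^{-1}).
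\end{gather*}
Since $(I+\Delta)^{-1}=I-\Delta+O_p(T^{-1})$, the terms in $\Delta^\circ$ cancel to first order:
\begin{equation}\label{xi}
\Xi\bar u=(1-2\tr\Delta/p_1)\,\bar u+c_\phi^{-1}\av{\Phi_t}\bar u+o_p(T^{-1/2}).
\end{equation}

\medskip\noindent\emph{Step 3: the eigenvectors.}
Let $\Xi$ now denote the weighted average over the two halves. The estimator is computed from a positive multiple of $M=\Sigma_R^{1/2}\Xi\Sigma_R^{1/2}/p_1$. We have $\|\Xi\|=O_p(1)$, $\bar u^\top\Xi\bar u=I+o_p(1)$ and $\|\bar Q\Sigma_R\|\lesssim1$. Hence $M=\bar u\Lambda\bar u^\top/p_1+o_p(1)$. Lemma \ref{l:pert} and \eqref{xi} give \eqref{exp} with
\[
\zeta=c_\phi^{-1}\bar Q\Sigma_R^{1/2}\av{\Phi_t}\bar u\Lambda^{-1/2},
\]
the average now being over all $T$ observations.

By (F3), in any fixed orthonormal basis, an off-diagonal entry of $\Phi_t$ has variance $\E\|\Phi_t\|_F^2/(2d_{p_1})=\{\var_\nu(\phi)+o(1)\}/p_1$. Using an eigenbasis of $\Sigma_R$ and \eqref{pop}, we obtain
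\[
Tl\,\E\|\zeta\|_F^2\to\frac{\tr\Psi_A^{-1}\var_\nu(\phi)}{y_1c_\phi^2}=\frac{\tr\Psi_A^{-1}}{\iota\corr_\nu^2(\phi,h)} .
\]
Polynomials are dense in $L^2(\nu)$ because $\nu$ has compact support. So the correlation can be made arbitrarily close to one, which proves (iii). \qed

\subsection{Completion of the Proof of Theorem \ref{t:exact}}

If $y_2=\infty$, then $\widehat R_{\rm c}$ attains $\iota=1$ by part (i). If $y_2<\infty=y_1$, then $l\to\infty$, and $\widehat R_{\rm a}$ attains $\iota=1$ by part (ii). If both limits are finite, part (iii) gives $\limsup\inf_{\widehat R}\mathcal R_K(\widehat R,\iota)\le\corr_\nu^{-2}(\phi,h)$ for every admissible $\phi$ and every $K$. The infimum of the right side is one. Together with Appendix C, this proves the theorem. \qed

\end{document}
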